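# The Price of Learning Lévy–Prokhorov-Robust Prediction Sets: A $(\log n)^{3/4}$ Law in the Critical Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aolaritei, Wang, Zhu, Jordan and Marzouk showed how to calibrate a given score so that its prediction set withstands every Lévy–Prokhorov (LP) shift with local radius $\varepsilon$ and global mass $\rho$. We ask how close any method, with any learned score, can come to the smallest such set. For smooth norms and for norms whose ball has a vertex, we determine the minimax excess volume up to constants in every dimension, assuming only bounded support. Relative to the volume of the domain, it depends on the sample size and the LP parameters through a single effective sample size. With one feature and the $\ell_1$ or $\ell_\infty$ norm, or two features and the Euclidean norm, its exact order is $n^{-1/2}(\log n)^{3/4}$. The lower bound rests on a multiscale family of surfaces that never cross transversally. The upper bound is attained by a procedure with finite-sample validity. We also show that the discrepancy of $n$ random points over convex sets in $\mathbb R^3$ has exact order $n^{-1/2}(\log n)^{3/4}$.

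## 1 Introduction

A prediction set is useful when it is both reliable and small. Aolaritei et al. [1] obtained reliability under LP shifts, in which every data point may move by $\varepsilon$ and a fraction $\rho$ of the points may move arbitrarily. They pass the shift through a Lipschitz score, raise the quantile level by $\rho$, and add a margin proportional to $\varepsilon$.

Their analysis is exact for a fixed score. It leaves open how much volume can be saved by changing the score or by abandoning the construction altogether. Without shift, no distribution-free method can approach the smallest prediction set [9]. Local perturbations change this, because the smallest robust set is a union of $\varepsilon$-balls. We determine how accurately that set can be learned.

Suppose that there are $d$ features and one real label, that the data lie in a ball of radius $R$, and that the target coverage is $1-\alpha$. Put $\kappa=1$ if the unit ball of the norm has a vertex, and $\kappa=2$ if the norm is $C^2$ away from the origin. Define

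$$
m:=n(\alpha-\rho)\Big(\frac{\varepsilon}{R}\Big)^{d+1},\qquad
r(m):=\begin{cases}m^{-1/2},&d<\kappa,\\ m^{-1/2}(\log m)^{3/4},&d=\kappa,\\ m^{-\kappa/(d+\kappa)},&d>\kappa.\end{cases}\tag{1}
$$

Our contributions are the following.

1. **A lower bound for all methods.** Every procedure with expected worst-case coverage at least $1-\alpha$ wastes, on some distribution, a fraction of order $r(m)$ of the domain. This includes the method of [1] with any learned Lipschitz score.
2. **A matching procedure.** One explicit procedure has this coverage in finite samples and wastes a fraction of order at most $r(m)$ on every distribution.
3. **The critical discrepancy.** The case $d=\kappa=2$ is beyond entropy integrals. The estimate that resolves it also closes the logarithmic gap in the discrepancy of convex sets in $\mathbb R^3$.

### 1.1 Related Work

Three lines of work are relevant: robust calibration, volume optimality, and matching and discrepancy.

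*Robust Calibration.* Cauchois et al. [6] calibrate a fixed score against $f$-divergence shifts, and [1] does so for LP shifts. Long et al. [18] add guarantees conditional on the calibration data. Yang and Jin [25] study the smallest sets that are valid for finitely many source distributions. We know of no earlier minimax rate for the volume of LP-robust sets.

*Volume Optimality.* Lei, Robins and Wasserman [16] and Ohn [20] obtain rates under smoothness and margin conditions on a density. Gao et al. [9] drop these conditions, but compete only with a class of finite VC dimension. We assume no density and compete with all closed sets. The polynomial exponents in (1) are those of classical boundary estimation [19]. Jog [12] used the regularity of unions of balls for other learning problems.

*Matching and Discrepancy.* The exponent $3/4$ is known from planar up-right matching [17, 22, 23], and Talagrand [24] explained it through the geometry of ellipsoids. Our discrepancy estimates for $d=\kappa=1$ are versions of those results. The ellipsoid argument does not directly cover convex surfaces, whose second derivatives are only measures. For convex sets in $\mathbb R^3$, the bounds known to us are Dudley's lower bound $n^{-1/2}(\log n)^{1/2-o(1)}$ [8] and the entropy upper bound $n^{-1/2}\log n$ [14].

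### 1.2 Mathematical Notation

Let $\mathcal Z=\mathbb R^d\times\mathbb R$, $d\ge1$, carry a norm $\|\cdot\|$ with closed unit ball $B$. The norm has *order* $\kappa=1$ if some boundary point of $B$ has a normal cone with nonempty interior, as for $\ell_1$ and $\ell_\infty$. It has *order* $\kappa=2$ if it is $C^2$ away from the origin, as for $\ell_p$ with $2\le p<\infty$.

We write $|\cdot|$ for the Lebesgue measure of a set and for the Euclidean norm of a vector or matrix. The variables $\sigma_i$ are independent uniform signs. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, the norm, and any parameters declared fixed. Note that $\sqrt m\,r(m)$ is nondecreasing, and that $r(m')\asymp r(m)$ when $m'\asymp m$ and $m,m'\geq2$.

### 1.3 Preliminaries in LP-Robust Conformal Prediction

The ambiguity set $\mathbb B_{\varepsilon,\rho}(\mathbb P)$ consists of the laws $\mathbb Q$ that can be coupled with $\mathbb P$ so that $\mathrm{Prob}\{\|Z-Z'\|>\varepsilon\}\le\rho$. Throughout, $\varepsilon>0$ and $0\le\rho<\alpha\le1/2$. We abbreviate $g:=\alpha-\rho$.

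A prediction set is a closed set $C\subseteq\mathcal Z$. Its prediction at $x$ is the section $C(x)$, so $|C|=\int|C(x)|\,dx$ is its integrated width. Given a $k$-Lipschitz score $s$, the method of [1] returns

$$
\{z:\ s(z)\le\widehat q+k\varepsilon\},\tag{2}
$$

where $\widehat q$ is the empirical $(1-g)$-quantile of the calibration scores, with a finite-sample correction.

## 2 Worst-Case Coverage and Excess Volume

To compare different scores, we measure the worst-case coverage of [1] directly in data space.

**Definition 1 (Worst-case coverage and oracle volume).** Let

$$
\mathrm{Cov}(C;\mathbb P):=\inf_{\mathbb Q\in\mathbb B_{\varepsilon,\rho}(\mathbb P)}\mathbb Q(C),\qquad V(\mathbb P):=\inf\{|C|:\ \mathrm{Cov}(C;\mathbb P)\ge1-\alpha\}.
$$

The formula of [1] for half-lines extends to closed sets. Appendix A contains the proof of this and of every later statement.

**Proposition 2 (Erosion formula).** *Let $C\ne\mathcal Z$ be closed and let $C^-:=\{z:z+\varepsilon B\subseteq C\}$. Then $\mathrm{Cov}(C;\mathbb P)=(\mathbb P(C^-)-\rho)_+$.*

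**Definition 3 (Minimax excess volume).** A procedure measurably maps an i.i.d. sample $Z_1,\dots,Z_n\sim\mathbb P$ and independent randomness to a prediction set $\widehat C$. It is *valid* if $\mathbb E\,\mathrm{Cov}(\widehat C;\mathbb P)\ge1-\alpha$ for every $\mathbb P$ supported in $RB$. We set

$$
\mathcal E_n:=\inf_{\widehat C\text{ valid}}\ \sup_{\mathbb P:\ \mathbb P(RB)=1}\ \frac{\mathbb E|\widehat C|-V(\mathbb P)}{|RB|}.
$$

**Remark 4 (Meaning of validity).** The infimum over $\mathbb Q$ is inside the expectation, so the shift may react to the deployed set. The set (2) is valid in this sense, including when $s$ and $k$ are fitted on a separate part of the sample. Indeed, the coverage proof in [1] bounds the worst case for each calibration sample before averaging. Our upper bound also serves the weaker requirement in which $\mathbb Q$ is fixed in advance. Our lower bound is claimed only for Definition 3.

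Rescaling leaves $\mathcal E_n$ and $m$ unchanged. Except in the statements of Theorem 11 and Corollary 12, we therefore take $\varepsilon=1$ and $R\geq1$ from now on.

## 3 Discrepancy of Unions of Balls

Proposition 2 directs attention to the class $\mathcal U$ of finite unions of unit balls with centers in $RB$, including the empty union. Its members lie in $\Omega:=(R+1)B$. This section determines how well they can fit random points.

Locally, these sets are subgraphs. For fixed $L\ge1$, let $\mathcal F$ be the class of $L$-Lipschitz functions $f:[-2,2]^d\to[-L,L]$. If $\kappa=2$, we also require $f+L|x|^2$ to be convex. The classical bounds of [13] and [5] state that $\mathcal F$ has sup-norm $\delta$-nets of log-cardinality $\lesssim\delta^{-d/\kappa}$.

When $d=\kappa$, chaining with these nets costs one unit per scale. The next result shows that no single function is that expensive at all scales.

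**Proposition 5 (Critical nets).** *Let $d=\kappa$. There are finite sets of functions $\mathcal N_j$ with $\log\#\mathcal N_j\lesssim2^{dj}$ such that, for all $f\in\mathcal F$ and $J\ge1$,*

$$
\sum_{j=0}^J\big(2^{dj}e_j(f)\big)^{1/2}\lesssim J^{3/4},\qquad e_j(f):=\min_{\tilde f\in\mathcal N_j}\|f-\tilde f\|_{L^1([-1,1]^d)}.
$$

**Proposition 6 (Discrepancy upper bounds).** *Let $M\ge2$, and let $W_i=(x_i,y_i)$, $i\le n$, be i.i.d.*

*(i) If their law has density at most $M/n$ on a Borel set $O\subseteq[-1,1]^d\times[-L,L]$, then*

$$
\mathbb E\sup_{f\in\mathcal F\cup(-\mathcal F)}\Big|\sum_i\sigma_i\mathbf 1\{W_i\in O,\ y_i\le f(x_i)\}\Big|\lesssim Mr(M).
$$

*(ii) If their law has density at most $M/n$ on $\Omega$ and the norm has order $\kappa$, then*

$$
\mathbb E\sup_{U\in\mathcal U}\Big|\sum_i\sigma_i\mathbf 1_U(W_i)\Big|\lesssim R^{d+1}Mr(M).
$$

For the converse we adapt the multiscale constructions of [2, 8, 23]. We need one additional property: smooth surfaces in the family must be tangent wherever they meet. Write $\Pi:=[-1,1]^{d+1}$ and $\Pi_f:=\Pi\cap\{y\le f(x)\}$.

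**Proposition 7 (Tangent surfaces with large discrepancy).** *Fix $c_0\in(0,1)$. Let $\mu$ be a probability measure with constant density on $\Pi$, let $\mu_N$ be the empirical measure of $N$ draws from it, and put $M=N\mu(\Pi)$. If $\mu(\Pi)$ is small enough and $M$ is large enough, there is a finite family $\mathcal H$ of functions $\mathbb R^d\to[-1,1]$ with the following properties.*

*(i) Each $f\in\mathcal H$ is $c_0$-Lipschitz and vanishes outside $[-1,1]^d$.*

*(ii) If $\kappa=2$, each $\nabla f$ is $c_0$-Lipschitz, and $|\nabla f-\nabla\tilde f|^2\le c_0|f-\tilde f|$ pointwise for all $f,\tilde f\in\mathcal H$.*

*(iii) $\mathbb E\max_{f\in\mathcal H}(\mu_N-\mu)(\Pi_f)\gtrsim\mu(\Pi)\,r(M)$.*

These estimates have a consequence that does not involve distribution shift.

**Corollary 8 (Convex sets in three dimensions).** *If $\mu$ is uniform on $[-1,1]^3$, then as $n\to\infty$,*

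$$
\mathbb E\sup_{A\text{ closed convex}}|\mu_n(A)-\mu(A)|\asymp n^{-1/2}(\log n)^{3/4}.
$$

Large discrepancy alone does not give a statistical lower bound. The learner observes the centers of the balls, and centers chosen to fit the best surface could reveal that surface. Tangency lets us choose the centers once for the entire family.

**Proposition 9 (One local perturbation for all surfaces).** *Let the norm have order $\kappa$. After a rotation of coordinates, there are $c_0\in(0,1)$ and a compact set $G\supseteq\Pi$, depending only on the norm, with the following property. For every finite family $\mathcal H$ satisfying (i) and (ii) above, the sets $U_f:=(G\setminus\Pi)\cup\Pi_f$ are closed, and there is a Borel map $T:G\to\mathcal Z$ such that $\|T(w)-w\|\le1$ and*

$$
w\in U_f\ \Longrightarrow\ T(w)+B\subseteq U_f\qquad\text{for all }f\in\mathcal H.\tag{3}
$$

## 4 Minimax-Optimal Robust Prediction Sets

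Proposition 6 requires a bounded density, whereas $\mathbb P$ is arbitrary. Our procedure bridges this gap by starting from synthetic uniform points and replacing them, one at a time, with data. The use of synthetic future samples comes from online learning [11, 21]. The multiplier update is modeled on adaptive conformal inference [10].

Assume $h:=\sqrt{ng}\ge3$, and put

$$
\Lambda:=2|\Omega|/g,\qquad \eta:=\Lambda/h,\qquad g':=g-(h+1)/n\ \ge\ g/2.
$$

Let $W_1,\dots,W_n$ be independent. Each is uniform on $\Omega$ with probability $g/2$, and otherwise equals a fixed point outside $\Omega$. Its density on $\Omega$ is thus $1/\Lambda$. Starting from $\lambda_1=0$, perform the following steps for $t=1,\dots,n$.

1. For $U\in\mathcal U$ and $z\in\mathcal Z$, define
$$
H_t(U):=\sum_{i<t}w_i\mathbf 1\{Z_i+B\subseteq U\}+\Lambda\sum_{i>t}\mathbf 1_U(W_i)-n|U|,
$$
$$
\varphi_t(z):=\frac1\Lambda\,\mathbb E_W\Big[\sup_{U}\big(H_t(U)+\Lambda\mathbf 1_U(z)\big)-\sup_UH_t(U)\Big]\in[0,1].
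$$
2. If $\lambda_t\le\Lambda$, set $\pi_t=\varphi_t$ and $w_t=\lambda_t$. Otherwise set $\pi_t=\mathbf 1_\Omega$ and $w_t=0$.
3. Set $\mathrm{err}_t=1-\inf_{Z_t+B}\pi_t$ and $\lambda_{t+1}=(\lambda_t+\eta(\mathrm{err}_t-g'))_+$.

Finally, draw $t$ uniformly from $\{1,\dots,n\}$ and $\upsilon$ uniformly from $(0,1]$. Return $\widehat C=\{z:\pi_t(z)\ge\upsilon\}$.

**Proposition 10 (Validity and volume).** *For every norm, this procedure is valid. For every $\mathbb P$ supported in $RB$,*

$$
\mathbb E|\widehat C|\le V(\mathbb P)+\frac\Lambda n\,\mathbb E\sup_{U\in\mathcal U}\sum_{i=1}^n\Big(\mathbf 1_U(W_i)-\frac{|U|}\Lambda\Big)+\frac{6|\Omega|}{\sqrt{ng}}.\tag{4}
$$

Our main theorem shows that its worst-case excess volume cannot be improved by more than a constant factor.

**Theorem 11 (Minimax excess volume under LP shifts).** *Let the norm have order $\kappa\in\{1,2\}$. There is a constant $K_*$, depending only on $d$ and the norm, such that whenever $0\le\rho<\alpha\le1/2$, $R\ge K_*\varepsilon$ and $m\ge K_*$,*

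$$
K_*^{-1}\,r(m)\le\mathcal E_n\le K_*\,r(m).
$$

The two LP parameters act in opposite directions. A larger $\varepsilon$ makes the optimal set easier to learn, since the domain contains fewer independent regions. A larger $\rho$ makes it harder, since it reduces the number $n(\alpha-\rho)$ of observations that the set may leave uncovered. The procedure establishes what is statistically attainable, and we make no claim that it is computationally efficient.

Remark 4 and inversion of $r$ give the following consequences.

**Corollary 12 (Limits of score design).** *Assume the conditions of Theorem 11.*

*(i) For any sample split and any rule for learning a Lipschitz score, there is a $\mathbb P$ on which the set (2) has expected volume at least $V(\mathbb P)+K_*^{-1}|RB|\,r(m)$.*

*(ii) If $d=\kappa$, then for small $\delta$ the sample size necessary and sufficient for $\mathcal E_n\le\delta$ is of order*

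$$
\frac{(R/\varepsilon)^{d+1}}{\alpha-\rho}\cdot\frac{\log^{3/2}(1/\delta)}{\delta^2}.
$$

## A Proofs

We use two standard inequalities [15].

- *Symmetrization.* The expected supremum of a centered i.i.d. sum is at most twice the expected supremum of the absolute value of the sum with random signs.
- *Contraction.* Composing a function class with a 1-Lipschitz map that fixes $0$ increases the latter quantity by a factor of at most two.

### A.1 Proofs of Section 2

**Proof of Proposition 2.** Under an admissible coupling, $Z\in C^-$ and $\|Z-Z'\|\le\varepsilon$ imply $Z'\in C$. This gives "$\ge$".

For $z\notin C^-$, the set $(z+\varepsilon B)\setminus C$ has positive volume, since $C$ is closed. Send $z$ to a uniform point of that set. Then send mass $\min\{\rho,\mathbb P(C^-)\}$ from $C^-$ to a point outside $C$. The resulting law attains equality. ∎

### A.2 Proofs of Section 3

**Proof of Proposition 5.** We expand $f$ using piecewise polynomial wavelets [3] and quantize the coefficients, as in nonlinear approximation [7].

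*Step 1: reduction.* Let $u=\chi f$, where $\chi\geq0$ is smooth, equals one on $[-1,1]^d$, and is supported in $(-2,2)^d$. Put $\nu=u'$ if $d=1$ and $\nu=\Delta u$ if $d=2$. In both cases $\nu$ is bounded below by a constant in the sense of distributions, and has integral zero. It is therefore a measure of total variation $\lesssim1$.

The conclusion is stable under uniform limits. By mollifying and rescaling, we may assume that $u$ is smooth and supported in $[0,1]^d$, with $\|\nu\|_1\lesssim1$. Then $u=\mathsf G*\nu$, where $\mathsf G=\mathbf 1_{[0,\infty)}$ for $d=1$ and $\mathsf G=(2\pi)^{-1}\log|x|$ for $d=2$.

*Step 2: a budget across scales.* Let $\mathsf E_i$ be the orthogonal projection of $L^2([0,1]^d)$ onto the functions that are polynomials of degree at most two on each dyadic cube of side $2^{-i}$. Set

$$
\mathsf D_0=\mathsf E_0,\qquad \mathsf D_i=\mathsf E_i-\mathsf E_{i-1},\qquad \mathsf S\nu=\Big(\sum_i|\mathsf D_i\nu|^2\Big)^{1/2}.
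$$

We apply the Calderón–Zygmund argument. For $\tau>\|\nu\|_1$, select the maximal dyadic cubes on which $|\nu|$ has average above $\tau$. Their total volume is $\lesssim1/\tau$. Replace $\nu$ on each selected cube by its polynomial projection. The result $\tilde\nu$ satisfies $\|\tilde\nu\|_\infty\lesssim\tau$ and $\|\tilde\nu\|_1\lesssim1$, so $\|\mathsf S\tilde\nu\|_2^2=\|\tilde\nu\|_2^2\lesssim\tau$.

Outside the selected cubes, $\mathsf E_i\nu=\mathsf E_i\tilde\nu$ for all $i$. Hence $|\{\mathsf S\nu>\tau\}|\lesssim1/\tau$, and $\int(\mathsf S\nu)^{3/4}\lesssim1$. With $a_i:=\int|\mathsf D_i\nu|^{3/4}$, Hölder's inequality gives

$$
\sum_{i\in I}a_i\lesssim(\#I)^{5/8}\qquad\text{for every finite set } I.\tag{5}
$$

*Step 3: expansion.* Write $M_i=2^{di}$. For $i\ge1$, the range of $\mathsf D_i$ is spanned by rescaled copies of a fixed basis of the range of $\mathsf D_1$, with one copy on each cube of side $\ell=2^{1-i}$.

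Each basis function $b$ has vanishing moments through degree two. Thus $\mathsf G*b$ is integrable: it has compact support for $d=1$, and decays as $O(|x|^{-3})$ for $d=2$. Moreover,

$$
\mathsf G*\big(b(\cdot/\ell)\big)=\ell^d(\mathsf G*b)(\cdot/\ell),
$$

which has $L^1$ norm $\lesssim M_i^{-2}$. On each cube, the coefficient $\ell^{3/4}$ quasi-norm and the normalized $L^{3/4}$ quasi-norm are equivalent, since the space has fixed finite dimension.

We obtain an expansion $u=\sum_{i\ge0}\sum_{l\le n_i}c_{il}\psi_{il}$ in $L^1([0,1]^d)$, with functions $\psi_{il}$ that do not depend on $u$, such that

$$
n_i\lesssim M_i,\qquad\|\psi_{il}\|_1\le1,\qquad\sum_l|c_{il}|^{3/4}\lesssim M_i^{-1/2}a_i.\tag{6}
$$

*Step 4: quantization.* Fix $j$ and set $A_j=\sup_i2^{-d|i-j|/4}a_i$. By (5), $A_j\le A_*$ for a constant $A_*$. Round $A_j$ up to a member $A$ of $\{A_*2^{-l}:0\le l\le j\}$, so that $A\lesssim A_j+2^{-j}$. Put $\delta=A^{4/3}M_j^{-2}$. By (6), we have $\sum_l|c_{il}/\delta|^{3/4}\le t_i$ for deterministic numbers

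$$
t_i\asymp M_j2^{-d(i-j)/4}\quad(i>j),\qquad t_i\asymp M_i2^{7d(j-i)/4}\quad(i\le j).
$$

Round each $c_{il}/\delta$ toward zero to an integer. Since $\min\{1,x\}\le x^{3/4}$, the resulting $L^1$ error is at most

$$
\delta\Big(\sum_{i\le j}n_i+\sum_{i>j}t_i\Big)\lesssim A^{4/3}/M_j.
$$

For any $\beta>0$, the logarithm of the number of possible integer vectors at level $i$ is at most

$$
\beta t_i+n_i\log\sum_{q\in\mathbb Z}e^{-\beta|q|^{3/4}}.
$$

For $i>j$, take $\beta=2d(i-j)$. The last logarithm is then $\lesssim e^{-\beta}$, and the bound is $\lesssim M_j(i-j)2^{-d(i-j)/4}$. For $i\le j$, take $\beta=2^{-2d(j-i)}$, which gives $\lesssim M_i(1+j-i)$. These bounds sum to $\lesssim M_j$.

Let $\mathcal N_j$ consist of all such rounded expansions, for all $j+1$ values of $A$. Then $\log\#\mathcal N_j\lesssim M_j$ and $M_je_j(f)\lesssim(A_j+2^{-j})^{4/3}$.

*Step 5: summation.* Bounding the supremum in $A_j$ by a sum and applying (5) to each shifted window of levels gives $\sum_{j\le J}A_j\lesssim J^{5/8}$. Therefore

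$$
\sum_{j\le J}(M_je_j(f))^{1/2}\lesssim1+\sum_{j\le J}A_j^{2/3}\lesssim J^{1/3}\big(J^{5/8}\big)^{2/3}=J^{3/4}.\qquad∎
$$

**Proof of Proposition 6.** *(i)* We treat $\mathcal F$. Negating the nets treats $-\mathcal F$.

Let $\Xi(f)$ be the signed sum, and let $J=\lceil\log_2M/(d+\kappa)\rceil$. For $0\le j\le J$, take $\mathcal N_j$ from Proposition 5 if $d=\kappa$. Otherwise take a minimal sup-norm $2^{-\kappa j}$-net. Let $\mathcal N_{J+1}\subseteq\mathcal F$ be a minimal sup-norm $2^{-\kappa J}$-net. Let $\mathcal N_{-1}$ contain only the constant $-L-1$, at which $\Xi$ vanishes. In all cases $\log\#\mathcal N_j\lesssim2^{dj}$.

The increment $\Xi(f)-\Xi(\tilde f)$ has independent centered summands bounded by one, and its variance is at most $M\|f-\tilde f\|_1$. Bernstein's inequality and a union bound give a random variable $\Theta$ with $\mathbb E\Theta\lesssim1$ such that

$$
|\Xi(f)-\Xi(\tilde f)|\le\Theta\Big(\big(M2^{dj}\|f-\tilde f\|_1\big)^{1/2}+2^{dj}\Big)
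$$

for all $-1\le j\le J$ and $(f,\tilde f)\in\mathcal N_j\times\mathcal N_{j+1}$. We chain each member of $\mathcal N_{J+1}$ through its nearest $L^1$ neighbors in the earlier nets.

Replacing $f\in\mathcal F$ by its neighbor in $\mathcal N_{J+1}$ changes $\Xi$ by at most the number of points of $O$ within vertical distance $2^{-\kappa J}$ of that neighbor's graph. By Bernstein's inequality again, the expected maximum of these counts is $\lesssim M2^{-\kappa J}+2^{dJ}$. Altogether,

$$
\mathbb E\sup_{\mathcal F}|\Xi|\lesssim M^{d/(d+\kappa)}+\sqrt M\Big(1+\sup_{f\in\mathcal F}\sum_{j=0}^J\big(2^{dj}e_j(f)\big)^{1/2}\Big).
$$

Now use Proposition 5 if $d=\kappa$, and $e_j(f)\lesssim2^{-\kappa j}$ otherwise.

*(ii)* Cover $RB$ by $\lesssim R^{d+1}$ balls of radius $1/2$, and group the centers of $U$ accordingly. This writes $\mathbf 1_U=\min\{1,\sum_l\mathbf 1_{U_l}\}$. By contraction, it suffices to bound each group's contribution by $O(Mr(M))$, ignoring sample points outside $\Omega$.

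After a translation, a nonempty group is $A+B$ with $A\subseteq\frac12B$. It contains $\frac12B$, which contributes $O(\sqrt M)$, and it lies in $\frac32B$. Split $\frac32B\setminus\frac12B$ into $2(d+1)$ pieces according to the coordinate of largest absolute value and its sign.

On the piece where this coordinate is $z_{d+1}>0$, use the variables $x=(z_1,\dots,z_d)/z_{d+1}$ and $y=-1/z_{d+1}$. Then $x\in[-1,1]^d$, $y$ is bounded, and the Jacobian is bounded above and below. If $\gamma_a$ denotes the gauge of $a+B$, then

$$
z\in A+B\iff y\le f(x):=\max_{a\in A}\big(-\gamma_a(x,1)\big).
$$

The gauges are sublinear and at most $2\|\cdot\|$. Hence $f$ is uniformly bounded and Lipschitz on $[-2,2]^d$.

For $z\ne0$, the value $\gamma_a(z)$ solves $\gamma-\|z-\gamma a\|=0$, and the left side has slope at least $1/2$ in $\gamma$. If $\kappa=2$, the implicit function theorem and compactness therefore bound the Hessians of $\gamma_a(\cdot,1)$ uniformly. Thus $f\in\mathcal F$ for a suitable $L$, and (i) applies. ∎

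**Proof of Proposition 7.** *Step 1: the family.* Let $K_0$ be a large constant. Take radii $\ell_1\le1/K_0$ and $\ell_{j+1}=\ell_j/K_0$ for $j<J$. We specify $\ell_1$ and $J$ in Step 3.

At level $j$, choose a maximal family of disjoint open Euclidean balls of radius $\ell_j$ in $[-1,1]^d$, each at distance at least $5\ell_j$ from the boundaries of all balls of earlier levels. We call these balls *discs*. The distance condition excludes centers of total volume $\lesssim\sum_{i<j}\ell_j/\ell_i\lesssim1/K_0$. So level $j$ has $\gtrsim\ell_j^{-d}$ discs. Any two discs are nested or disjoint.

For a disc $D$ with center $x_D$ and radius $\ell$, set

$$
b_D(x)=\big(\ell-|x-x_D|^2/\ell\big)_+^\kappa .
$$

On $D$ we have $\mathrm{dist}(x,\partial D)\le b_D(x)^{1/\kappa}\le\ell$. Consequently,

$$
b_{D'}(x)^{1/\kappa}\le\tfrac15\,b_D(x)^{1/\kappa}\qquad\text{for }x\in D'\subsetneq D.\tag{7}
$$

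Inside $D$, the derivative $\nabla^\kappa b_D$ is $O(1)$ and is $O(1/\ell)$-Lipschitz.

Put $\theta=c_1/\sqrt J$ for a small constant $c_1$. Let $\mathcal H$ consist of the functions $f=\theta\sum_D\omega_Db_D$, with $\omega_D\in\{-1,0,1\}$, that satisfy $|\nabla^\kappa f|\le c_0$ almost everywhere. By (7), $|f|\le2\theta$. If $\kappa=2$, then $|\nabla b_D|\le4\sqrt{b_D}$, so $|\nabla f|\le5\theta$. This proves (i).

For (ii), let $D$ be the largest disc containing $x$ on which the coefficients of $f$ and $\tilde f$ differ. If there is none, both sides vanish at $x$. Otherwise (7) gives

$$
|f(x)-\tilde f(x)|\ge\tfrac12\theta b_D(x),\qquad|\nabla f(x)-\nabla\tilde f(x)|\le10\theta\sqrt{b_D(x)}.
$$

Thus (ii) holds once $200c_1\le c_0$.

*Step 2: a greedy surface.* Attach signs $\sigma_i$ to the sample points $W_1,\dots,W_N$. We choose coefficients level by level, writing $f_j$ for the sum through level $j$, with $f_0=0$.

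Call a level-$j$ disc $D$ *active* if $|\nabla^\kappa f_{j-1}(x_D)|\le c_0/2$. An inactive disc receives $\omega_D=0$. For an active disc, inspect the region

$$
S_D=\{(x,y):|y-f_{j-1}(x)|<\theta b_D(x)/2\}\subseteq\Pi .
$$

Let $\omega_D$ be the sign of $\sum_{W_i\in S_D}\sigma_i$, breaking ties with a fair coin.

By (7), all later surfaces and inspected regions over $D$ lie within $\theta b_D/4$ of $f_{j-1}+\theta\omega_Db_D$. So the inspected regions are disjoint. Moreover, $\Pi_{f_J}$ contains $S_D$ if $\omega_D=1$, and is disjoint from it if $\omega_D=-1$.

Given the points and the previous inspections, the signs in a new region are fresh. Each active coefficient is therefore a fair sign. In particular, the sequence of coefficients is independent of the locations of the points.

Now $\nabla^\kappa f_{j-1}(x_D)$ is a sum of at most $J$ martingale differences of size $O(\theta)$. For small $c_1$, Chebyshev's inequality shows that every disc is active with probability at least $1/2$.

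We check that $f_J\in\mathcal H$. The oscillation of $\nabla^\kappa f_{j-1}$ on a level-$j$ disc is $\lesssim\theta\sum_{i<j}\ell_j/\ell_i\lesssim\theta$. Considering the smallest active disc that contains $x$, we get $|\nabla^\kappa f_J(x)|\le c_0/2+O(\theta)\le c_0$ almost everywhere.

*Step 3: the gain.* For a level-$j$ disc, the number $\beta_j:=N\mu(S_D)\asymp M\theta\ell_j^{d+\kappa}$ is deterministic. The signed sum over a fixed region of this measure has second moment $\beta_j$ and fourth moment at most $\beta_j+3\beta_j^2$. If $\beta_j\ge1$, Hölder's inequality and symmetry show that its positive part has mean at least $\sqrt{\beta_j}/4$.

Uninspected signs contribute zero in expectation. Provided that all $\beta_j\geq1$, the independence established in Step 2 gives

$$
\mathbb E\sum_i\sigma_i\mathbf 1_{\Pi_{f_J}}(W_i)\gtrsim\sqrt{M\theta}\sum_{j\le J}\ell_j^{(\kappa-d)/2}.\tag{8}
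$$

Choose the scales as follows.

- If $d<\kappa$, take $J=1$ and $\ell_1=1/K_0$.
- If $d=\kappa$, take $J=\lfloor\log M/(4d\log K_0)\rfloor$ and $\ell_1=1/K_0$.
- If $d>\kappa$, take $J=1$ and let $\ell_1$ be a large constant times $M^{-1/(d+\kappa)}$.

For large $M$, all $\beta_j\ge1$, and the right side of (8) is $\asymp Mr(M)$.

*Step 4: removing the signs.* Let $\zeta_f=\mathbf 1_{\Pi_f}-\mu(\Pi_f)$. Centering changes the left side of (8) by at most $\mu(\Pi)\sqrt N=\sqrt{\mu(\Pi)M}$. For small $\mu(\Pi)$, we still have

$$
\mathbb E\max_f\sum_i\sigma_i\zeta_f(W_i)\gtrsim Mr(M).
$$

Split this sum according to the sign of $\sigma_i$, and restore the missing centered terms by Jensen's inequality. The left side is then at most

$$
N\,\mathbb E\max_f(\mu_N-\mu)(\Pi_f)+N\,\mathbb E\max_f(\mu-\mu_N)(\Pi_f).
$$

These two terms are equal. Indeed, $\mathcal H=-\mathcal H$, the reflection $y\mapsto-y$ of $\Pi$ sends $\Pi_f$ to $\Pi\setminus\Pi_{-f}$ up to a null set, and $(\mu_N-\mu)(\Pi)$ has mean zero. This proves (iii). ∎

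**Proof of Corollary 8.** For the upper bound, take a nonempty closed convex subset of the cube. Group its supporting half-spaces by the coordinate of largest absolute value of the outer normal, and by its sign. In the corresponding coordinates, each of the six groups intersects to the subgraph of a concave function. These functions are $\sqrt2$-Lipschitz and uniformly bounded on $[-2,2]^2$.

The indicator of the convex set is the image of the sum of six subgraph indicators under $t\mapsto(t-5)_+$. Apply symmetrization, contraction, and Proposition 6(i) with $d=\kappa=2$.

For the lower bound, let $\Phi(x,y)=\tau(x,\,y-c_0|x|^2/2)$ for a small constant $\tau$. This map has constant Jacobian and sends $\Pi$ into the cube. For $f\in\mathcal H$, the sets $\Phi(\{y\le f(x)\})$ are convex and agree outside $\Phi(\Pi)$. Apply Proposition 7 to the pullback of $\mu$. ∎

**Proof of Proposition 9.** *Step 1: supporting shapes.* If $\kappa=1$, rotate so that the upward direction is interior to the normal cone at a vertex $e$. For small $c_0$,

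$$
B-e\subseteq\{y\le-c_0|x|\}.\tag{9}
$$

If $\kappa=2$, rotate a point of $B$ of largest Euclidean norm onto the positive vertical axis. The upper boundary of $B$ is then the graph of a concave function. This function is $C^2$ near zero, with zero gradient and negative definite Hessian at zero. By the inverse function theorem, each small slope $p$ is attained at a boundary point $e(p)$ that depends continuously on $p$. For small $c_0$,

$$
B-e(p)\subseteq\{y\le p\cdot x-c_0|x|^2\}\qquad\text{for }|p|\le c_0.\tag{10}
$$

Near $e(p)$, this follows from the Hessian bound. It extends to all of $B$ by concavity and boundedness, after decreasing $c_0$.

*Step 2: the set $G$.* Choose $L_1$ with $\Pi+4B\subseteq(L_1-1)B$. Let

$$
F=\{z\in L_1B:\ z+B\subseteq\{y\le0\}\},\qquad G=(F+B)\cup\Pi .
$$

Then $U_f=G\cap\{y\le f(x)\}$, which is closed. Also $F+B\supseteq(L_1-1)B\cap\{y\le0\}$, and points with $0<y\le f(x)$ lie in $\Pi$. Hence

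$$
(\Pi+4B)\cap\{y\le f(x)\}\subseteq U_f.\tag{11}
$$

*Step 3: the map $T$.* For $w\in G\setminus(\Pi+2B)$, let $T(w)$ be the point of least Euclidean norm in $F\cap(w+B)$. The ball $T(w)+B$ lies in $G\setminus\Pi$, so (3) holds.

Now let $w=(x,y)\in G\cap(\Pi+2B)$. If $w$ belongs to no $U_f$, set $T(w)=w$. Otherwise, by (11), it suffices to place $T(w)+B$ under every $f$ with $f(x)\ge y$. For $\kappa=1$, the choice $T(w)=w-e$ does so by (9) and property (i).

For $\kappa=2$, let $f^w$ minimize $f(x)$ among the members of $\mathcal H$ with $f(x)\ge y$, breaking ties in a fixed order. Put $p=\nabla f^w(x)$ and $T(w)=w-e(p)$. If $f(x)\ge y$, property (ii) gives

$$
f(x)-y\ge f(x)-f^w(x)\ge|\nabla f(x)-p|^2/c_0 .
$$

Therefore, for every $v\in\mathbb R^d$,

$$
f(x+v)-\big(y+p\cdot v-c_0|v|^2\big)\ge\frac{|\nabla f(x)-p|^2}{c_0}+(\nabla f(x)-p)\cdot v+\frac{c_0}2|v|^2\ge0.
$$

By (10), the ball $T(w)+B$ lies under $f$. ∎

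### A.3 Proofs of Section 4

**Proof of Proposition 10.** The suprema defining $\varphi_t$ may be restricted to unions of at most $n$ balls. By compactness and Fatou's lemma, $\varphi_t$ is upper semicontinuous, so $\widehat C$ is closed. Both $\pi_t$ and $w_t$ depend only on $Z_1,\dots,Z_{t-1}$.

*Step 1: validity.* If $\lambda_t>\Lambda$, then $\mathrm{err}_t=0$. So $\lambda_t\le\Lambda+\eta$ throughout. Since $\lambda_{n+1}\ge\eta\sum_t(\mathrm{err}_t-g')$, we obtain

$$
\sum_t\mathrm{err}_t\le ng'+h+1=ng.\tag{12}
$$

Because $Z_t$ is independent of $\pi_t$, we have $\mathbb E\,\mathbb P(\widehat C^-)=1-n^{-1}\mathbb E\sum_t\mathrm{err}_t\ge1-g$. Proposition 2 now gives validity.

*Step 2: exchanging synthetic and real points.* Define

$$
\Psi_t=\mathbb E_W\sup_{U\in\mathcal U}\Big[\sum_{i\le t}w_i\mathbf 1\{Z_i+B\subseteq U\}+\Lambda\sum_{i>t}\mathbf 1_U(W_i)-n|U|\Big].
$$

Since $W_t$ has density $1/\Lambda$ on $\Omega$, we have $\Psi_{t-1}=\mathbb E_W\sup H_t+\int\varphi_t$.

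For $z\in Z_t+B$, we have $\mathbf 1\{Z_t+B\subseteq U\}\le\mathbf 1_U(z)$. The map $w\mapsto\sup_U(H_t(U)+w\mathbf 1_U(z))$ is convex, and $w_t\in[0,\Lambda]$. Hence $\Psi_t\le\mathbb E_W\sup H_t+w_t\varphi_t(z)$, which gives

$$
\int\varphi_t-w_t\inf_{Z_t+B}\varphi_t\le\Psi_{t-1}-\Psi_t .
$$

It follows that

$$
\int\pi_t+\lambda_t(\mathrm{err}_t-g')\le\Psi_{t-1}-\Psi_t+w_t(1-g').\tag{13}
$$

For $\lambda_t\le\Lambda$, this is a restatement. For $\lambda_t>\Lambda$, the left side is at most $|\Omega|-\Lambda g/2=0$, and the right side is nonnegative.

*Step 3: volume.* Squaring the update of $\lambda_t$, summing, and using (12), we get

$$
\sum_t\lambda_t(\mathrm{err}_t-g')\ge-\frac\eta2\sum_t(\mathrm{err}_t-g')^2\ge-\eta ng .
$$

Let $C$ have finite volume and $\mathrm{Cov}(C;\mathbb P)\ge1-\alpha$, so that $\mathbb P(C^-)\ge1-g$. Taking $U=\bigcup_{Z_t\in C^-}(Z_t+B)\subseteq C$ shows that

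$$
\Psi_n\ge\sum_tw_t\mathbf 1_{C^-}(Z_t)-n|C|.
$$

Sum (13) and take expectations:

$$
n\,\mathbb E|\widehat C|\le n|C|+\Psi_0+\mathbb E\sum_tw_t\big(\mathbf 1\{Z_t\notin C^-\}-g'\big)+\eta ng .
$$

The remaining expectation is at most $n\Lambda(g-g')=\Lambda(h+1)$. Finally, $\Lambda(h+1)/n+\eta g\le6|\Omega|/h$. Taking the infimum over $C$ proves (4). ∎

**Proof of Theorem 11.** For the upper bound, note that $n/\Lambda\asymp m$. By symmetrization and Proposition 6(ii), the middle term of (4) is $\lesssim R^{d+1}r(m)$. So is the last term, since $ng\ge m$.

For the lower bound, we let $\mathbb P$ be a random empirical distribution, a device also used in [4].

*Step 1: the prior.* Choose $z_0$ with $\|z_0\|=R/2$. Place $\asymp R^{d+1}$ disjoint translates of the set $G$ from Proposition 9 so that their unit neighborhoods lie in $-z_0+\frac R2B$ and their total volume is at most $\frac18|\frac R2B|$. Let $\Gamma$ be the union of these translates and the ball $z_0+\frac R2B$. Let $\mu$ be uniform on $\Gamma$.

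For a large constant $K$, let $N$ be the least even integer that is at least $Kng$. Each translate of $\Pi$ has $\mu$-mass $\asymp R^{-(d+1)}$. Proposition 7 therefore applies to it with $M\asymp Km$.

Define $T$ on each translate of $G$ by Proposition 9. On $z_0+\frac R2B$, put

$$
T(w)=w-\frac{w-z_0}{\max\{1,\|w-z_0\|\}}.
$$

Then $T(\Gamma)\subseteq RB$. The implication (3) also holds with $z_0+\tau B$ in place of $U_f$, for every $\tau\in[1,R/2]$.

Draw $W_1,\dots,W_N$ independently from $\mu$, and set

$$
\mathbb P=(1-2g)\delta_{z_0}+\frac{2g}N\sum_{i=1}^N\delta_{T(W_i)}.
$$

Expectations below include this draw.

*Step 2: the oracle.* For large $R$, the translates of $G$ and the ball $z_0+B$ together have $\mu$-mass at most $1/4$. By Chebyshev's inequality, their $\mu_N$-mass is below $1/2$ except with probability $O(1/N)$. On the exceptional event we use $V(\mathbb P)\le|\Omega|\lesssim|\Gamma|$.

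Otherwise, choose in each translate the set $U_f$ that maximizes $(\mu_N-\mu)(U_f)$. Let $U$ be the union of these sets and $z_0+\tau B$, where $\tau\in[1,R/2]$ is chosen so that $\mu_N(U)=1/2$. Such a $\tau$ exists almost surely.

By (3), $\mathbb P(U^-)\ge1-g$, so $V(\mathbb P)\le|U|=|\Gamma|\mu(U)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\sup_\tau|(\mu_N-\mu)(z_0+\tau B)|\lesssim N^{-1/2}$. The fixed sets $G\setminus\Pi$ contribute mean zero. Summing Proposition 7(iii) over the translates yields

$$
\frac{\mathbb EV(\mathbb P)}{|\Gamma|}\le\frac12-c_2\frac{r(m)}{\sqrt K}+\frac{c_3}{\sqrt N},\tag{14}
$$

where $c_2,c_3>0$ do not depend on $K$ or $R$.

*Step 3: the learner.* Let $\widehat C$ be valid. We may assume that it has finite expected volume for every $\mathbb P$ supported in $RB$. Let $\xi$ be the fraction of indices $i$ with $T(W_i)\in\widehat C^-$.

Since $\alpha\le1/2$, we have $1-2g-\rho\ge0$. Proposition 2 then gives $\mathrm{Cov}(\widehat C;\mathbb P)\le1-2g-\rho+2g\xi$. Validity forces $\mathbb E\xi\ge1/2$.

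Generate the sample by drawing indices from $\{0,1,\dots,N\}$ independently of the $W_i$, where $0$ stands for $z_0$. Let $I$ be the set of nonzero indices drawn.

For $i\notin I$, the point $W_i$ is conditionally independent of $\widehat C$. Also, $T(W_i)\in\widehat C^-$ implies $W_i\in\widehat C$. So this event has conditional probability at most $\mu(\widehat C)$.

For $i\in I$, the balls $T(W_i)+B$ that lie in $\widehat C$ form a member of $\mathcal U$. This member is contained in $\widehat C$ and contains the corresponding points $W_i$. Combining the two cases,

$$
N\,\mathbb E\xi\le N\,\mathbb E\mu(\widehat C)+\mathbb E\sup_{U\in\mathcal U}\sum_{i\in I}\big(\mathbf 1_U(W_i)-\mu(U)\big).
$$

Symmetrize the last term conditionally on $I$. The resulting quantity is nondecreasing in $\#I$, and $\#I$ is at most a $\mathrm{Binomial}(n,2g)$ variable. Proposition 6(ii), applied with density $2g/|\Gamma|$, therefore bounds this term by $O(ng\,r(m))$. Hence

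$$
\frac{\mathbb E|\widehat C|}{|\Gamma|}\ge\frac12-c_4\frac{r(m)}K,\tag{15}
$$

where $c_4$ does not depend on $K$ or $R$.

*Step 4: comparison.* We have $N^{-1/2}\le K^{-1/2}R^{-(d+1)/2}r(m)$. Subtracting (14) from (15) gives

$$
\frac{\mathbb E\big[|\widehat C|-V(\mathbb P)\big]}{|\Gamma|}\ge\frac{r(m)}{\sqrt K}\Big(c_2-\frac{c_4}{\sqrt K}-\frac{c_3}{R^{(d+1)/2}}\Big).
$$

For a sufficiently large constant $K$ and all sufficiently large $R$, the bracket is at least $c_2/2$. Since $|\Gamma|\asymp|RB|$, some realization of $\mathbb P$ has excess volume $\gtrsim|RB|\,r(m)$. ∎
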